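\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A One-Potential Regret Proof for\\
Graph-Assisted Ensemble Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The EFL-FG algorithm of Ghari and Shen learns an ensemble of pre-trained
models under a transmission budget that must be met in every round. Its
regret bound was obtained by chaining two separate analyses of exponential
weights. The present paper derives the bound from the expected one-round
change of a single potential, with no auxiliary lemma and no cited regret
bound. One term of the original statement needs correction: the cost of
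exploration grows with the number of participating clients, and an example
shows that the printed inequality is false without this factor. The
corrected bound is proved with all other terms and constants unchanged. The
printed bound itself is recovered when there is one client per round, or
when the exploration rate is at most twice the learning rate.
\end{abstract}

\section{Introduction}
A federated learning server may hold more pre-trained models than it can
send to its clients. It must then decide, round after round, which models to
transmit and how to combine them. FedBoost \cite{Hamer} samples the models
so that a communication budget is met on average. Ghari and Shen \cite{GS}
proposed ensemble federated learning with feedback graph (EFL-FG), which
meets the budget in every round. EFL-FG keeps one family of exponential
weights to draw a node of a graph, and a second family to combine the models
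in the out-neighborhood of that node. The same design appears in their
earlier work on multi-kernel learning \cite{GSkernel}.

The main result of \cite{GS}, Theorem~1 there, bounds the regret of EFL-FG
against the best model in hindsight. Its proof, the only one we know of,
consists of two lemmas and 24 numbered displays. One lemma compares the
algorithm with the ensemble at a fixed node, and the other compares that
ensemble with the node's own model. Each runs through a complete analysis in
the style of Exp3 \cite{Auer,Alon17}. Splitting the regret by level is also
the route taken for other two-level algorithms with graph feedback, see
e.g.\ \cite{HZ}.

The present paper shows that the split is unnecessary. Both families of
weights enter one nonnegative potential, whose expected change in a round
pays for the regret of that round. The resulting proof has three displays.
It also brings out a missing factor in \cite{GS}. The regret is summed over
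clients, so exploring at rate $\xi$ can cost about $\xi$ per client, whereas
the printed bound charges $\xi$ per round. Theorem~\ref{thm} restores this
factor, Proposition~\ref{prop} gives conditions under which it can be
omitted, and Section~\ref{sec:ex} shows that it cannot be omitted in
general.

\section{Problem Statement and Preliminaries}
The server holds models $f_1,\ldots,f_K$ with values in a convex set, and
$[K]:=\{1,\ldots,K\}$. Sending $f_k$ costs $c_k$, and the budget in round
$t\in[T]$ is $B_t$. In that round a set $C_t$ of $n_t:=|C_t|\ge1$ clients
takes part, and client $i$ observes a sample $(x_{i,t},y_{i,t})$. For a loss
function $\cL$, the total loss of model $k$ in round $t$ is
\[
 L_{k,t}:=\sum_{i\in C_t}\cL\bigl(f_k(x_{i,t}),y_{i,t}\bigr).
\]
Let $k^*$ minimize $\sum_{t=1}^T L_{k,t}$.

As in the analysis of \cite{GS}, the clients, samples and budgets are
treated as given; in particular, they do not depend on the node drawn in the
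current round. They may form any fixed sequence. If they are random and
independent of the randomness used to draw nodes, one conditions on them.
Thus $\E$ refers to the server's draws of nodes, and $\E_t$ is the
expectation given the draws before round $t$. There are finitely many
sequences of draws, so all expectations are finite.

\section{Ensemble Federated Learning with Graphs}
This section recalls EFL-FG from \cite{GS} and then states its regret bound.
The parameters are a learning rate $\eta>0$ and an exploration rate
$\xi\in[0,1)$. Each $k\in[K]$ carries a model weight $w_{k,t}$ and a node
weight $u_{k,t}$, with $w_{k,1}=u_{k,1}=1$.

\subsection{Feedback Graph Generation}
In round $t$ the server builds a directed graph on $[K]$. The
out-neighborhood $N_{k,t}$ of node $k$ starts as $\{k\}$ and grows one index
at a time. An index $i$ may be added if the enlarged set has total cost at
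most $B_t$ and, for $t\ge2$, has total weight at most that of $N_{k,t-1}$.
Both totals use the current weights $w_{j,t}$.\footnote{The weight
constraint is displayed in \cite{GS} without a time index on the weights.
The reading given here is the one used in the proof there.} Among the
admissible indices, the server adds one maximizing $w_{i,t}$ divided by the
cost of the enlarged set. It stops when none is admissible.

Only two properties of this construction enter the proof:
\begin{equation}\label{eq:graph}
 k\in N_{k,t},\qquad
 W_{k,t+1}\le\sum_{j\in N_{k,t}}w_{j,t+1},
 \qquad\text{where } W_{k,t}:=\sum_{j\in N_{k,t}}w_{j,t}.
\end{equation}
The inequality holds for the starting set $\{k\}$ because $k\in N_{k,t}$,
and every admissible addition preserves it. To have it at $t=T$ as well, put
$N_{k,T+1}:=N_{k,T}$.

\subsection{Ensemble Federated Learning}
The ensemble at node $k$ and its total loss are
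\[
 \hat f_{k,t}:=\sum_{j\in N_{k,t}}\frac{w_{j,t}}{W_{k,t}}f_j,\qquad
 F_{k,t}:=\sum_{i\in C_t}\cL\bigl(\hat f_{k,t}(x_{i,t}),y_{i,t}\bigr).
\]
The server computes a dominating set $D_t$, that is, a set of nodes whose
out-neighborhoods cover $[K]$. Let $\mu_{j,t}:=\cI(j\in D_t)/|D_t|$, where
$\cI$ is the indicator function, and let $U_t:=\sum_j u_{j,t}$. A node $I_t$
is drawn with probabilities
\begin{equation}\label{eq:p}
 p_{j,t}:=(1-\xi)\frac{u_{j,t}}{U_t}+\xi\mu_{j,t}.
\end{equation}
The clients predict with $\hat f_{I_t,t}$. They report its losses and those
of the models in $N_{I_t,t}$, so model $j$ is observed with probability
$q_{j,t}:=\sum_{l:\,j\in N_{l,t}}p_{l,t}\ge p_{j,t}>0$. The weights then
become
\begin{equation}\label{eq:update}
 u_{j,t+1}=u_{j,t}\exp\Bigl(-\frac{\eta F_{j,t}}{p_{j,t}}\,
           \cI(j=I_t)\Bigr),\qquad
 w_{j,t+1}=w_{j,t}\exp\Bigl(-\frac{\eta L_{j,t}}{q_{j,t}}\,
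           \cI(j\in N_{I_t,t})\Bigr).
\end{equation}

\subsection{Regret Analysis}
Since $\E_t[F_{I_t,t}]=\sum_jp_{j,t}F_{j,t}$, the regret considered in
\cite{GS} is $\cR_T(k^*)$, where
\[
 \cR_T(k):=\sum_{t=1}^T\Bigl(\sum_{j=1}^Kp_{j,t}F_{j,t}-L_{k,t}\Bigr).
\]
The assumptions are those of \cite{GS}:\\
\textbf{(a1)} $\cL$ is convex in its first argument.\\
\textbf{(a2)} $\cL\ge0$, and $\cL(f_k(x_{i,t}),y_{i,t})\le1$ for all
$k,i,t$.\footnote{In \cite{GS}, nonnegativity is stated for the individual
models and is used for the ensembles as well.}\\
\textbf{(a3)} $c_k\le B_t$ for all $k,t$.

Assumption (a3) serves only to make the starting sets $\{k\}$ affordable.
By (a1) and (a2),
\begin{equation}\label{eq:convex}
 0\le L_{k,t}\le n_t,\qquad
 0\le F_{k,t}\le\sum_{j\in N_{k,t}}\frac{w_{j,t}}{W_{k,t}}L_{j,t}\le n_t .
\end{equation}

\begin{theorem}\label{thm}
Suppose that (a1)--(a3) hold. For every $k\in[K]$, and in particular for
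$k=k^*$,
\begin{equation}\label{eq:main}
 \E[\cR_T(k)]\le\frac{\ln(K|N_{k,1}|)}{\eta}
 +\sum_{t=1}^T\E\Bigl[\xi\Bigl(n_t-\frac\eta2n_t^2\Bigr)
 +\frac\eta2\Bigl(K+\frac1{\bar q_{k,t}}\Bigr)n_t^2\Bigr],
\end{equation}
where $1/\bar q_{k,t}:=\sum_{j\in N_{k,t}}w_{j,t}/(q_{j,t}W_{k,t})$.
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:thm}.
\end{proof}

The bound printed in \cite[Theorem~1]{GS} has $\xi(1-\frac\eta2n_t^2)$ in
place of $\xi(n_t-\frac\eta2n_t^2)$, so the two agree when $n_t=1$. The
difference comes from the second lemma of \cite{GS}, where a sum over
clients is lost in taking the expectation of the exploration term. The outer
expectations in \eqref{eq:main} are left implicit in \cite{GS}.
Section~\ref{sec:ex} shows that both the factor and the expectations are
needed. The printed form does hold for any number of clients when
exploration is light. This includes the choice $\xi=\eta$ made in the
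experiments of \cite{GS}.

\begin{proposition}\label{prop}
In \eqref{eq:main}, the term $\xi(n_t-\frac\eta2n_t^2)$ may be replaced by
$\xi(1-\frac\eta2n_t^2)$ in each round with
$\xi(n_t-1)\le\frac\eta2n_t^2$. If $\xi\le2\eta$, every round satisfies this
condition.
\end{proposition}
\begin{proof}
The argument is given in Appendix~\ref{app:prop}.
\end{proof}

The sub-linear rates deduced in \cite{GS} assume $n_t=O(1)$, so the
correction does not affect them. For an explicit rate, let $K\ge2$,
$n_t\le n$, $|D_t|\le d\le K$ and $T>K^3\ln K/d^2$. Following the tuning of
\cite[Theorem~2(ii)]{Alon15}, take $\xi=(d\ln K/T)^{1/3}$ and
$\eta=\xi^2/(nd)$. Then $K<d/\xi$. Domination gives $q_{j,t}\ge\xi/d$ for
all $j$, and hence $1/\bar q_{k,t}\le d/\xi$. Therefore \eqref{eq:main}
yields
\[
 \E[\cR_T(k^*)]\le\frac{2\ln K}{\eta}+T\xi n+\frac{T\eta n^2d}{\xi}
 =4n(d\ln K)^{1/3}T^{2/3}.
\]
The gain over the rate $T^{3/4}$ stated in \cite{GS} is due to the tuning
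alone.

\textbf{Comparison with earlier analyses.} The properties \eqref{eq:graph}
and \eqref{eq:convex} are already used in \cite{GS}. So are the inequalities
$\ln x\le x-1$ and $e^{-x}\le1-x+x^2/2$, which are standard for exponential
weights. Measuring progress by the relative entropy to a comparator is
classical \cite{FS}, and entropies weighted level by level are used for
nested bandits in \cite{Nested}. The potential in Appendix~\ref{app:thm} is
of this kind, and it removes three parts of the proof in \cite{GS}.
\begin{itemize}
\item The loss of the intermediate ensemble $\hat f_{k,t}$ cancels within
each round, so neither regret lemma is needed. Quoting the usual bound for a
fixed set of experts would not replace both lemmas, because $N_{k,t}$
changes with $t$.
\item The expectation is taken first. Every weight is then multiplied by a
two-valued random factor, and one line treats all $2K$ weights. This
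replaces two cumulative inequalities for loss estimates and four moment
computations.
\item The node level enters the potential with coefficient $1-\xi$, so the
sampling probabilities \eqref{eq:p} appear directly, with no later
rescaling.
\end{itemize}

\section{Examples}\label{sec:ex}
Both examples use the squared loss, labels $y_{i,t}=0$, constant models, and
$c_k=B_t=1$. The graph then has only self-loops, so $D_t=[K]$,
$F_{k,t}=L_{k,t}$ and $\bar q_{k,t}=p_{k,t}$. In both, (a1)--(a3) hold and
$k^*=1$.

\textbf{The factor $n_t$ is needed.} Let $n_t=n$, $f_1\equiv0$, and
$f_j\equiv1$ for $j\ge2$. Every node has probability at least $\xi/K$, so on
every sequence of draws
\[
 \cR_T(1)\ge T\xi n(1-1/K).
\]
Moreover $u_{1,t}=1\ge u_{j,t}$ for all $j$, so $p_{1,t}\ge1/K$. The bound
printed in \cite{GS} is therefore at most
\[
 \frac{\ln K}{\eta}+T(\xi+\eta Kn^2).
\]
For $K=2$, $n=4$, $\xi=1/2$, $\eta=1/128$ and $T=400$, the regret is at
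least $400$ and the printed bound is less than $389$. The failure also
occurs for large $T$ under the scaling $\eta\asymp T^{-1/2}$,
$\xi\asymp T^{-1/4}$ proposed in \cite{GS}, since all terms of the bound
other than $T\xi$ are then $O(\sqrt T)$. For the same reason, the first
$n_t$ in \eqref{eq:main} cannot in general be replaced by any number smaller
than $n_t(1-1/K)$.

\textbf{The outer expectation is needed.} Let $K=2$, $n_t=1$,
$f_1\equiv1/\sqrt2$ and $f_2\equiv1$, so that the losses are $1/2$ and $1$.
With positive probability node $1$ is drawn in every round. On this event
$u_{2,t}=1\ge u_{1,t}$, so $p_{2,t}\ge1/2$ and $\cR_T(1)\ge T/4$. Take
$\xi=1/10$ and $\eta=1/200$. Since $p_{1,t}\ge1/20$, the right side of
\eqref{eq:main} without the expectation is at most $139+0.155\,T$. This is
less than $T/4$ for $T\ge1500$.

\section{Conclusion}
The regret bound of EFL-FG follows from a one-round estimate for a single
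potential. The argument applies to any graph construction satisfying
\eqref{eq:graph} and to any exploration distribution. It gives the bound of
Ghari and Shen with a necessary correction to the exploration term, and it
gives their printed bound when $n_t=1$ or $\xi\le2\eta$.

\begin{thebibliography}{9}
\bibitem{Hamer}
J.~Hamer, M.~Mohri, and A.~T. Suresh, ``FedBoost: A communication-efficient
algorithm for federated learning,'' in \emph{Proc. International Conference
on Machine Learning}, 2020, pp. 3973--3983.

\bibitem{GS}
P.~M. Ghari and Y.~Shen, ``Graph-assisted communication-efficient ensemble
federated learning,'' arXiv:2202.13447, 2022.

\bibitem{GSkernel}
P.~M. Ghari and Y.~Shen, ``Graph-aided online multi-kernel learning,''
arXiv:2102.04690, 2021.

\bibitem{Auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic
multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol.~32,
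no.~1, pp. 48--77, 2002.

\bibitem{Alon17}
N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour, and O.~Shamir,
``Nonstochastic multi-armed bandits with graph-structured feedback,''
\emph{SIAM Journal on Computing}, vol.~46, no.~6, pp. 1785--1826, 2017.

\bibitem{HZ}
Y.~He and C.~Zhang, ``Improved algorithms for bandit with graph feedback via
regret decomposition,'' arXiv:2205.15076, 2022.

\bibitem{Alon15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren, ``Online learning with
feedback graphs: Beyond bandits,'' in \emph{Proc. Conference on Learning
Theory}, 2015, pp. 23--35; arXiv:1502.07617.

\bibitem{FS}
Y.~Freund and R.~E. Schapire, ``Adaptive game playing using multiplicative
weights,'' \emph{Games and Economic Behavior}, vol.~29, pp. 79--103, 1999.

\bibitem{Nested}
M.~Martin, P.~Mertikopoulos, T.~Rahier, and H.~Zenati, ``Nested bandits,''
arXiv:2206.09348, 2022.
\end{thebibliography}

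\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Fix $k$ and define
\begin{equation}\label{eq:pot}
 \Phi_t:=(1-\xi)\ln\frac{U_t}{u_{k,t}}+\ln\frac{W_{k,t}}{w_{k,t}}.
\end{equation}
Both ratios are at least one, so $\Phi_t\ge0$. Also
$\Phi_1\le\ln(K|N_{k,1}|)$. Consider one round, drop the subscript $t$, and
mark the values of the next round with a prime.

By \eqref{eq:update}, each weight $z$ is multiplied by $e^{-\eta a/r}$ with
probability $r$ and is otherwise unchanged. Here $(a,r)=(F_j,p_j)$ for
$z=u_j$, and $(a,r)=(L_j,q_j)$ for $z=w_j$. Since $e^{-x}\le1-x+x^2/2$ for
$x\ge0$,
\begin{equation}\label{eq:weight}
 \E_t\Bigl[\ln\frac z{z'}\Bigr]=\eta a,\qquad
 \E_t\Bigl[\frac{z'}z-1\Bigr]=r\bigl(e^{-\eta a/r}-1\bigr)
 \le\eta\Bigl(\frac{\eta a^2}{2r}-a\Bigr).
\end{equation}
By $\ln x\le x-1$, we have
$\ln(U'/U)\le\sum_j(u_j/U)(u_j'/u_j-1)$ and, using \eqref{eq:graph},
$\ln(W_k'/W_k)\le\sum_{j\in N_k}(w_j/W_k)(w_j'/w_j-1)$. Apply
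\eqref{eq:weight} and substitute $(1-\xi)u_j/U=p_j-\xi\mu_j$ to get
\begin{align}
 \frac{\E_t[\Phi']-\Phi}{\eta}
 &\le(1-\xi)F_k+L_k
   +\sum_{j=1}^K(p_j-\xi\mu_j)\Bigl(\frac{\eta F_j^2}{2p_j}-F_j\Bigr)
   +\sum_{j\in N_k}\frac{w_j}{W_k}
      \Bigl(\frac{\eta L_j^2}{2q_j}-L_j\Bigr)\nonumber\\
 &\le L_k-\sum_{j=1}^Kp_jF_j+\frac{\eta n^2}{2\bar q_k}
   +\underbrace{\xi\sum_{j=1}^K\mu_j(F_j-F_k)
   +\frac\eta2\sum_{j=1}^K(1-\xi\mu_j)F_j^2}_{=:H}.\label{eq:drift}
\end{align}
The second inequality holds because the sum over $N_k$ is at most
$\eta n^2/(2\bar q_k)-F_k$ by \eqref{eq:convex}, and because $p_j\le1$ gives
$(p_j-\xi\mu_j)/p_j\le1-\xi\mu_j$.

Since $0\le F_j\le n$, we have $H\le\xi n+\frac\eta2(K-\xi)n^2$. Take
expectations in \eqref{eq:drift} and sum over $t$. The terms
$L_k-\sum_jp_jF_j$ add up to $-\E[\cR_T(k)]$, and the left side telescopes
to $(\E[\Phi_{T+1}]-\Phi_1)/\eta\ge-\ln(K|N_{k,1}|)/\eta$. This is
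\eqref{eq:main}.\hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Only the bound on $H$ changes. Use $F_j\le n$ for $j\ne k$ and keep $F_k$.
Since $1-\xi\mu_k\ge1-\mu_k\ge0$ and $n^2-F_k^2\ge n(n-F_k)\ge0$,
\begin{align*}
 H-\frac\eta2(K-\xi)n^2
 &\le\xi(1-\mu_k)(n-F_k)-\frac\eta2(1-\xi\mu_k)(n^2-F_k^2)\\
 &\le(1-\mu_k)(n-F_k)\Bigl(\xi-\frac{\eta n}2\Bigr)
 \le\max\Bigl\{0,\ \xi n-\frac\eta2n^2\Bigr\}.
\end{align*}
The last expression is at most $\xi$ when $\xi(n-1)\le\frac\eta2n^2$, which
proves the first claim. The second follows from
$4(n-1)\le n^2$.\hfill$\square$

\end{document}
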